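# Cross-Regime Dependence in Segmented Locally Stationary Models: Contiguity, Exact Relations and Estimation at an Exponential Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for Segmented Locally Stationary processes is built on the evolutionary spectrum, which does not record the covariance between observations from different regimes. We ask whether that covariance matters. We take the transfer function to be square, nonsingular and piecewise Lipschitz, with a fixed number of breaks. The answer then depends on an integer $N$, the sum of the positive Wiener–Hopf partial indices of its jumps. For a scalar moving average, each break contributes the increase, if any, in the number of noninvertible roots. Exactly $N$ eigenvalues of the covariance matrix of the observations tend to zero, although the spectrum is bounded away from zero. For Gaussian data, the model with independent regimes is contiguous to the true model if $N=0$ and asymptotically singular to it otherwise. When $N=0$, the spectrum and one Hankel matrix per break determine the Gaussian law asymptotically in total variation. Finally, we consider Gaussian moving averages with $d$ parameters, one break at a known date and locally constant $N$. Under a rank condition, and given a consistent initial estimator, the parameter vector can be estimated with exponentially small error if $N\ge d$, and no faster than at rate $\sqrt T$ if $N<d$.

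## 1 Introduction

Much of the theory for nonstationary time series is organized around the evolutionary spectrum $f(u,\omega)$. Take the location model $y_t=\beta+V_t$. The sample mean has asymptotic variance $J=2\pi\int_0^1f(u,0)\,du$, and heteroskedasticity and autocorrelation robust (HAR) inference amounts to estimating $J$. To allow for structural breaks in this problem, Casini (2021) introduced Segmented Locally Stationary (SLS) processes and showed that such a process determines its spectrum. One feature of his definition is that all regimes are driven by the same shocks. It therefore specifies the covariance between observations on opposite sides of a break.

This covariance does not enter $f$ or $J$, and it is appreciable only for a few observations. One might expect it to have no asymptotic consequences. Consider, however, a break after time $0$:

$$
V_t=\epsilon_t+\alpha_1\epsilon_{t-1}\quad(t\le0),\qquad V_t=\epsilon_t+\alpha_2\epsilon_{t-1}\quad(t\ge1),\qquad|\alpha_1|<1<|\alpha_2|.
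\tag{1.1}
$$

Each regime has the autocovariances of an invertible moving average. But $\epsilon_0$ can be recovered from the past in the first regime, and also from the future in the second. Equating the two expressions gives

$$
\sum_{k\ge0}(-\alpha_1)^kV_{-k}+\sum_{k\ge1}(-\alpha_2)^{-k}V_k=0.
\tag{1.2}
$$

The data satisfy an exact linear relation that the spectrum does not reveal. It holds on an open set of parameter values, and it disappears if the two regimes are interchanged.

This paper determines when such relations occur and what they imply. Our setting is a multivariate SLS process with a square, nonsingular and piecewise Lipschitz transfer function. We obtain three results.

First, we count the relations. Their number $N$ is the sum of the positive partial indices of the jumps of the transfer function. Exactly $N$ eigenvalues of the covariance matrix of the observations tend to zero.

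Second, we compare Gaussian laws. Treating the regimes as independent gives a contiguous model if and only if $N=0$. Among processes with $N=0$, the spectrum and the cross-regime covariances are a complete set of asymptotic invariants for total variation. Lipschitz continuity cannot be replaced here by any smaller Hölder index.

Third, we study estimation. For a scalar series, an exact relation at a break in $f(u,0)$ reduces the variance of the best linear unbiased estimator of the mean to $O(T^{-2}\log T)$. The gain does not require known covariances. In Gaussian moving average models with one known break date, and under the conditions of Theorem 4.2, $d$ parameters can be estimated at an exponential rate precisely when $N\ge d$.

### Comparison to Existing Literature

For Gaussian processes without breaks, Dahlhaus (1996) expressed the limits of $T^{-1}\log\det\Sigma_T$ and of the Kullback–Leibler divergence per observation in terms of the spectrum. Equal spectra thus give a divergence of order $o(T)$. We show that the total variation distance itself tends to zero under Lipschitz continuity, and we identify what must be added when there are breaks. We also show that the formula for the determinant can fail after a single break.

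Ding and Zhou (2023, Proposition 2.9) proved that a short-memory locally stationary series has a uniformly positive definite covariance matrix if and only if its spectrum is bounded away from zero. Their autoregressive approximation rests on this property, which is also assumed in the asymptotic equivalence theory of Butucea, Meister and Rohde (2024). Theorem 3.1 shows that a positive spectrum is not enough under breaks, and gives the necessary and sufficient additional condition within our class.

Change-point methods commonly fit the segments separately or compare local spectra [cf. Davis, Lee and Rodriguez-Yam (2006) and Casini and Perron (2021)]. To our knowledge, the information lost in doing so has not been characterized.

### Related Work

Canonical correlations between the past and future of a stationary series were linked to Hankel operators by Jewell and Bloomfield (1983). For the associated mutual information, see Ibragimov and Rozanov (1978) and Li and Xie (1996). Hannan and Poskitt (1988) traced unit canonical correlations in stationary ARMA models to zeros of the spectrum. Ours arise without such zeros. Hallin (1986) studied the invertibility of time-varying moving averages, and Lippi and Reichlin (1994) discussed noninvertible representations in macroeconomics.

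We use the factorization theorem of Gohberg and Krein (1958) and a determinant identity of Widom (1976). That an index can count vanishing singular values is familiar from the Roch–Silbermann splitting theorem for Toeplitz matrices [see Böttcher and Silbermann (1999)]. Null vectors located at an interface go back at least to Jackiw and Rebbi (1976) in physics.

Section 2 describes the setting and counts the exact relations. Section 3 treats the covariance matrix and the Gaussian law. Section 4 treats estimation, and Section 5 reports exact small-sample calculations. Section 6 concludes. All proofs are in the Appendix.

## 2 The Statistical Environment

Put $z=e^{-i\omega}$. A $2\pi$-periodic matrix function is written $F=\sum_k\widehat F(k)z^k$, and $\|F\|_{L^2}^2=\sum_k|\widehat F(k)|^2$, where $|\cdot|$ is the Euclidean or Frobenius norm. We write $\|\cdot\|$ for the operator or $\ell^2$ norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. A matrix is $o_2(1)$ if its Hilbert–Schmidt norm tends to zero. The positive constants $c,C$ do not depend on $T$ and may change from line to line. Two sequences of laws are *asymptotically singular* if their total variation distance, $\mathrm{TV}$, tends to one.

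### 2.1 Segmented Locally Stationary Processes

Fix $0=\lambda_0<\lambda_1<\dots<\lambda_{m+1}=1$ and let $T_j=\lfloor T\lambda_j\rfloor$. Regime $j$ consists of the dates $T_{j-1}<t\le T_j$. Let $\{\epsilon_t\}$ be $p$-dimensional white noise with identity covariance matrix. We observe

$$
V_{t,T}=\sum_{k\in\mathbb Z}\widehat A^0_{t,T}(k)\,\epsilon_{t-k},\qquad\sup_{t\le T,\ \omega}|A^0_{t,T}(\omega)-A(t/T,\omega)|\le C/T,
\tag{2.1}
$$

where $A^0_{t,T}$ and $A$ are $p\times p$ and have real Fourier coefficients. This is the second-order content of Definition 2.1 of Casini (2021), with zero trend and with $A$ rescaled by $\sqrt{2\pi}$. The evolutionary spectrum is $f=AA^*/2\pi$.

**Assumption 2.1.** *(i) $A$ is Lipschitz in $(u,\omega)$ on each set $(\lambda_{j-1},\lambda_j]\times\mathbb R$. (ii) $\inf_{u,\omega}|\det A(u,\omega)|>0$.*

Part (i) is weaker than the smoothness that Casini (2021, Assumption 3.1) uses for HAR inference. Part (ii) says that $f$ is uniformly positive definite.

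Let $\Sigma_T$ be the $pT\times pT$ covariance matrix of the observations. Let $\Sigma_T^\circ$ be obtained from it by setting all covariances between different regimes to zero.

### 2.2 Exact Relations at a Break

For $1\le j\le m$, let $A_j^-=A(\lambda_j,\cdot)$ and $A_j^+=\lim_{u\downarrow\lambda_j}A(u,\cdot)$. Near $T_j$ the series resembles the two-sided sequence

$$
Z_t=\sum_k\widehat A_j^-(k)\epsilon_{t-k}\quad(t\le0),\qquad Z_t=\sum_k\widehat A_j^+(k)\epsilon_{t-k}\quad(t\ge1).
\tag{2.2}
$$

Write its covariance operator on $\ell^2(\mathbb Z;\mathbb R^p)$ as $D_j+\Gamma_j$. The operator $D_j$ contains the covariances within each half-line and satisfies $cI\le D_j\le CI$. The symmetric operator $\Gamma_j$ contains the remaining covariances. These form the block Hankel matrix

$$
\Gamma_j(t,s)=\widehat{A_j^-A_j^{+*}}(t-s),\qquad t\le0<s.
$$

Lipschitz continuity makes $\Gamma_j$ Hilbert–Schmidt. The nonzero eigenvalues of $R_j=D_j^{-1/2}\Gamma_jD_j^{-1/2}$ are $\pm\rho_{j,1},\pm\rho_{j,2},\dots$, where the $\rho_{j,i}$ are the canonical correlations between the two halves of $Z$.

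**Definition 2.1.** An *exact relation* at break $j$ is a sequence $v\in\ell^2(\mathbb Z;\mathbb R^p)$ such that $\sum_tv_t'Z_t=0$. The space of these relations is $\mathcal R_j=\ker(D_j+\Gamma_j)$. We put $N_j=\dim\mathcal R_j$ and $N=\sum_jN_j$.

Thus $N_j$ is the number of canonical correlations equal to one. To compute it, consider the jump $\Psi_j=A_j^+(A_j^-)^{-1}$. By Gohberg and Krein (1958), an everywhere nonsingular matrix function with an absolutely convergent Fourier series can be factored as

$$
\Psi_j=\Psi_{\rm out}\,\mathrm{diag}(z^{\kappa_{j,1}},\dots,z^{\kappa_{j,p}})\,\Psi_{\rm in}.
\tag{2.3}
$$

Here $\Psi_{\rm in}^{\pm1}$ are absolutely convergent series in nonnegative powers of $z$, and $\Psi_{\rm out}^{\pm1}$ are such series in nonpositive powers. The integers $\kappa_{j,i}$ are the *partial indices*. They sum to $w_j^+-w_j^-$, where $w_j^\pm$ is the winding number of $\det A_j^\pm$ as $z$ runs counterclockwise around the unit circle.

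**Proposition 2.1.** *Suppose Assumption 2.1 holds.*

*(i) $N_j=\sum_i\max(\kappa_{j,i},0)$. In particular $N_j\ge w_j^+-w_j^-$, and $N_j=\max(w_j^+-w_j^-,0)$ if $p=1$.*

*(ii) Let $p=1$ and $w_j^+=w_j^-=w$. Write $A_j^\pm$, up to sign, as $z^w\exp(\sum_kc_k^\pm z^k)$ with real $c_k^\pm$. Then*

$$
\prod_i(1-\rho_{j,i}^2)=\exp\Big\{-\sum_{k\ge1}k\,(c_k^++c_{-k}^-)^2\Big\}.
$$

For $A_j^+=A_j^-$, part (ii) reduces to the classical formula for the information between the past and future of a stationary Gaussian series.

**Example 2.1.** (i) For a finite causal moving average, $w_j^\pm$ is the number of zeros of $\det A_j^\pm(z)$ in the unit disc. A scalar break therefore creates exact relations if and only if it increases the number of noninvertible roots. Small changes in the coefficients leave this count unchanged.

(ii) If $A^-=\mathrm{diag}(1,z)$ and $A^+=\mathrm{diag}(z,1)$, then $N=1$ although the determinant does not change. Winding numbers alone do not suffice when $p>1$.

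(iii) Let $A^-=(a+z)/(1+az)$ and $A^+=(b+z)/(1+bz)$ with $a,b\in(-1,1)$. Each regime is white noise and $N=0$. Here $\prod_i(1-\rho_i^2)=(1-a^2)(1-b^2)/(1-ab)^2$, so the regimes are correlated whenever $a\ne b$.

## 3 The Covariance Matrix and the Gaussian Law

### 3.1 Results on the Covariance Matrix

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and let $\sigma_{1,T}\le\dots\le\sigma_{pT,T}$ be the eigenvalues of $\Sigma_T$.*

*(i) $\sigma_{i,T}\to0$ for $i\le N$. Moreover $\liminf_T\sigma_{N+1,T}>0$ and $\sigma_{pT,T}\le C$.*

*(ii) $\det\Sigma_T/\det\Sigma_T^\circ\to\prod_{j=1}^m\prod_i(1-\rho_{j,i}^2)$.*

No distributional assumption is needed. The theorem shows that $\Sigma_T$ is uniformly positive definite for large $T$ if and only if $N=0$. Different breaks do not offset each other: a later return to invertibility does not remove an earlier relation.

### 3.2 Results on Gaussian Processes

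Let $P_T=\mathscr N(0,\Sigma_T)$ and $P_T^\circ=\mathscr N(0,\Sigma_T^\circ)$. The second law has the correct distribution within each regime, but the regimes are independent. A tilde refers to a second SLS process with the same break fractions. Common fractions involve no loss of generality, since one may insert breaks with $A_j^+=A_j^-$, which have $N_j=0$.

**Theorem 3.2.** *Suppose both processes are Gaussian and satisfy Assumption 2.1.*

*(i) $P_T$ and $P_T^\circ$ are mutually contiguous if $N=0$, and asymptotically singular if $N>0$.*

*(ii) If $f\ne\widetilde f$, or if $\mathcal R_j\ne\widetilde{\mathcal R}_j$ for some $j$, then $P_T$ and $\widetilde P_T$ are asymptotically singular.*

*(iii) If $f=\widetilde f$ and $N=\widetilde N=0$, then $P_T$ and $\widetilde P_T$ are mutually contiguous. In this case $\mathrm{TV}(P_T,\widetilde P_T)\to0$ if and only if $\Gamma_j=\widetilde\Gamma_j$ for every $j$.*

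When $N=0$, part (i) transfers to the SLS model every result on consistency or rates in probability proved for independent Gaussian regimes. Parts (ii) and (iii) show that $(f,\Gamma_1,\dots,\Gamma_m)$ is a complete invariant among processes with $N=0$. For instance, the break in Example 2.1(iii) can be detected with nontrivial power, but not consistently, even if its date is known.

The theorem does not cover equal spectra with the same nonzero spaces of relations. There the transfer functions need not decide the matter. Let $A=1$ before the break and $A=z$ after it, so that one observation is repeated. Multiplying the post-break data by $1+1/T$ respects (2.1) with the same $A$, yet it gives a singular law for every $T$.

Casini (2021, Theorem 2.1), following Dahlhaus (1996), showed that the process determines its spectrum when $A$ is Hölder with index $\vartheta>1/2$. For $m=0$, Theorem 3.2(iii) is a converse under $\vartheta=1$. That index cannot be lowered.

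**Proposition 3.1.** *For each $\vartheta\in(0,1)$ there is a scalar Gaussian process (2.1) without breaks such that $A$ is Hölder with index $\vartheta$ in both arguments, $f\equiv1/2\pi$, and $P_T$ is asymptotically singular to $\mathscr N(0,I_T)$.*

## 4 Consequences for Estimation

### 4.1 Estimation of the Mean

Let $p=1$ and $y_t=\beta+V_{t,T}$. Let $\mathcal V_T$ be the smallest variance of a linear unbiased estimator of $\beta$ when the covariances are known.

**Theorem 4.1.** *Suppose Assumption 2.1 holds and $p=1$.*

*(i) If $N=0$, then $T\mathcal V_T\to\big(\int_0^1\{2\pi f(u,0)\}^{-1}du\big)^{-1}$.*

*(ii) If, for some $j$, $N_j\ge1$ and $A_j^+\ne A_j^-$ at $\omega=0$, then $\mathcal V_T=O(T^{-2}\log T)$.*

Part (i) is the expected analogue of Grenander's (1954) stationary bound. The efficiency of the sample mean is the ratio of the harmonic and arithmetic means of the local long-run variance. In part (ii) this efficiency tends to zero. The condition at $\omega=0$ holds whenever $f(u,0)$ jumps at $\lambda_j$. None of this affects the validity of HAR tests based on the sample mean.

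### 4.2 Estimation with Unknown Parameters

Consider one break at the known date $T_1$, and measure time from that date. We observe

$$
y_t=\beta^\pm(\theta)+\sum_{k=0}^qa_k^\pm(\theta)\epsilon_{t-k},\qquad1-T_1\le t\le T-T_1,
\tag{4.1}
$$

with the minus sign for $t\le0$ and the plus sign for $t\ge1$. The $\epsilon_t$ are i.i.d. $\mathscr N(0,I_p)$ and $\theta\in\mathbb R^d$.

**Assumption 4.1.** *On a neighborhood of $\theta_0$: (i) $\beta^\pm$ and $a_k^\pm$ are infinitely differentiable; (ii) $\det\sum_ka_k^\pm(\theta)z^k\ne0$ for $|z|=1$; (iii) the number $N$ of exact relations is constant.*

Part (iii) is automatic if $p=1$. The proof below shows that the relations have a basis $v_1(\theta),\dots,v_N(\theta)$ that is smooth as a map into $\ell^1$. For the two-sided sequence (4.1) generated under $\theta_0$, define

$$
F_i(\theta)=\sum_{t\in\mathbb Z}v_{i,t}(\theta)'\{y_t-\beta^\pm(\theta)\},\qquad G=\frac{\partial F}{\partial\theta'}(\theta_0).
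$$

The $N\times d$ matrix $G$ is random. Because $F(\theta_0)=0$, its rank does not depend on the basis.

The estimator works as follows. Choose $N$ scalar coordinates of $\{y_t\}$ such that no nonzero relation at $\theta_0$ vanishes on all of them, and collect them in $r$. For $p=1$, the last $N$ observations before the break always qualify. Let $x_T$ be the rest of the sample and put

$$
F_T(\theta)=r-\mathbb E_\theta(r\mid x_T).
$$

Given an initial estimator $\widetilde\theta$ and a sequence $\delta_T\to0$, let $\widehat\theta$ minimize $|F_T(\theta)|$ over $|\theta-\widetilde\theta|\le\delta_T$.

**Theorem 4.2.** *Consider model (4.1) under Assumption 4.1. There is a $c>0$ such that the following hold.*

*(i) Suppose $N\ge d$ and $\operatorname{rank}G=d$ almost surely. Let the true values satisfy $\theta_T\to\theta_0$ and $\mathbb P_{\theta_T}(|\widetilde\theta-\theta_T|\le\delta_T)\to1$. Then*

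$$
\widehat\theta-\theta_T=O_{\mathbb P}(e^{-cT}).
$$

*(ii) Suppose $N<d$ and $\operatorname{rank}G=N$ almost surely. Then no estimator $\bar\theta$ satisfies $\sqrt T(\bar\theta-\theta_T)\to0$ in probability under every sequence $\theta_T=\theta_0+h/\sqrt T$ with $|h|\le1$.*

*(iii) If $N\ge1$, then at $\theta_0$,*

$$
\limsup_T\frac1T\log\det\Sigma_T\le\frac1{2\pi}\int_0^1\int_{-\pi}^\pi\log\det\{2\pi f(u,\omega)\}\,d\omega\,du-c.
$$

When $G$ has full rank, the threshold is therefore exactly $N=d$. Part (ii) concerns the whole vector $\theta$. It does not follow from the usual two-point argument, because exact relations can make the laws at two nearby parameter values asymptotically singular. The obstacle is that the relations confine $\theta$ only to a random surface of dimension $d-N$. Part (iii) shows that the determinant term in Whittle's approximation is in error by an amount at least proportional to $T$.

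**Example 4.1.** Let $y_t=\beta+\epsilon_t+\alpha_1\epsilon_{t-s}$ before the break, with $\alpha_2$ replacing $\alpha_1$ afterwards, where $|\alpha_1|<1<|\alpha_2|$. Take $\theta=(\beta,\alpha_1,\alpha_2)'$, so that $d=3$ and $N=s$. Each of the $s$ seasons supplies an independent copy of (1.2). Indexing the shocks within a season, the corresponding row of $G$ is

$$
\Big(\frac1{1+\alpha_2}-\frac1{1+\alpha_1},\quad-\sum_{k\ge1}(-\alpha_1)^{k-1}\epsilon_{-k},\quad\frac1{\alpha_2}\sum_{k\ge0}(-\alpha_2)^{-k}\epsilon_k\Big).
$$

The first entry is a nonzero constant, and the other two are independent nondegenerate normal variables. Hence $\operatorname{rank}G=\min(s,3)$ almost surely. The sample mean and the lag-$s$ autocovariances of the two regimes provide $\widetilde\theta$, with $\delta_T=T^{-1/4}$. For $s\ge3$, which includes quarterly and monthly data, all three parameters can be estimated at an exponential rate. For $s\le2$, they cannot jointly be estimated faster than at rate $\sqrt T$.

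## 5 Exact Small-Sample Evaluations

Add a mean $\beta$ to (1.1), and let $\alpha_1=1/2$ and $\alpha_2=2$ be known. Suppose each regime contains an even number $n=T/2$ of observations. Truncating (1.2) to the sample and normalizing its weights gives an unbiased estimator with

$$
\widehat\beta-\beta=\frac{3(\epsilon_n-\epsilon_{-n})}{2^n-1}.
$$

The sample mean has variance $(45n/4-1)/T^2$. The formula of Theorem 4.1(i), which does not apply here, would suggest a lower bound of $18/(5T)$. Table 1 evaluates these three expressions; no simulation is involved.

**Table 1. Standard deviations for the estimation of $\beta$**

| $T$ | Sample mean | Value suggested by the spectrum | $\widehat\beta$ |
|---|---|---|---|
| 20 | 0.528 | 0.424 | $4.1\times10^{-3}$ |
| 40 | 0.374 | 0.300 | $4.0\times10^{-6}$ |
| 100 | 0.237 | 0.190 | $3.8\times10^{-15}$ |

## 6 Conclusions

For SLS processes with a nonsingular, piecewise Lipschitz transfer function, the importance of cross-regime covariance is decided by the integer $N$. If $N=0$, ignoring that covariance changes a Gaussian law only contiguously. If $N>0$, the covariance matrix degenerates, and efficiency bounds computed from the spectrum can be wrong in rate.

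The fast rates rely on correct specification. Adding independent white measurement error, for example, bounds the covariance matrix away from zero. We have not treated a growing number of breaks, nor unknown dates or a rank-deficient $G$ in Theorem 4.2.

## A Appendix: Proofs

### A.1 Preliminary Lemmas

Call $F(u,\omega)$ *regular* if it has real Fourier coefficients and satisfies Assumption 2.1(i). Write $F_t=F(t/T,\cdot)$.

Let $\mathsf M(F)$ have blocks $\widehat F_t(t-n)$ for $1\le t\le T$ and $n\in\mathbb Z$. Then $\|\mathsf M(F)\|_2^2=\sum_t\|F_t\|_{L^2}^2$, and block $(t,s)$ of $\mathsf M(F)\mathsf M(H)'$ is $\widehat{F_tH_s^*}(t-s)$. Let $\mathsf D(F)$ have block $\widehat F_t(t-s)$ when $t$ and $s$ are in the same regime, and zero otherwise.

We regard $pT\times pT$ matrices as operators on $\ell^2(\mathbb Z;\mathbb R^p)$ by padding with zeros. The shift $U_j$ moves index $t$ to $t+T_j$.

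**Lemma A.1.** *Let $F$ and $H$ be regular and let Assumption 2.1 hold.*

*(i) $\|\mathsf M(F)\|\le C$.*

*(ii) The within-regime part of $\mathsf M(F)\mathsf M(H)'$ is $\mathsf D(FH^*)+o_2(1)$.*

*(iii) $\|\Sigma_T\|\le C$, $\ \Sigma_T^\circ=\mathsf D(2\pi f)+o_2(1)$, and $\ \Sigma_T=\Sigma_T^\circ+\sum_jU_j\Gamma_jU_j'+o_2(1)$.*

*Proof.* (i) A submatrix of a convolution operator has norm at most the supremum of its symbol. Writing $F_t=F_1+\sum_{r=2}^t(F_r-F_{r-1})$ gives

$$
\|\mathsf M(F)\|\le\sup_\omega|F_1|+\sum_{r=2}^T\sup_\omega|F_r-F_{r-1}|\le C.
$$

(ii) Fix $\eta>0$ and put $K=\lceil\eta\sqrt T\rceil$. Let $F^K$ retain the Fourier coefficients with $|k|\le K$. Lipschitz continuity in $\omega$ gives $\sum_kk^2|\widehat F(u,k)|^2\le C$. Hence $\sup|F^K|\le C$.

Let $\tau(u)=\|F(u,\cdot)-F^K(u,\cdot)\|_{L^2}$. By dominated convergence,

$$
K^2\int_0^1\tau(u)^2du\le\int_0^1\sum_{|k|>K}k^2|\widehat F(u,k)|^2du\to0.
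$$

The function $\tau$ is Lipschitz on each regime, uniformly in $K$. Therefore

$$
\|\mathsf M(F)-\mathsf M(F^K)\|_2^2=\sum_t\tau(t/T)^2\le CT\int_0^1\tau(u)^2du+C/T\to0.
$$

The same holds for $H$. Replacing $F,H$ by $F^K,H^K$ thus changes both matrices in (ii) by $o_2(1)$.

After this replacement their difference has blocks

$$
E_{ts}=\big[F_t^K(H_s^K-H_t^K)^*\big]^{\wedge}(t-s),
$$

for $t,s$ in the same regime. These vanish if $|t-s|>2K$. Within a regime, $\Delta_r=H_r^K-H_{r-1}^K$ satisfies $\|\Delta_r\|_{L^2}\le C/T$. Telescoping and the Cauchy–Schwarz inequality give

$$
|E_{ts}|^2\le2K\sum_{|r-t|\le2K}\big|\widehat{F_t^K\Delta_r^*}(t-s)\big|^2,
$$

where only increments within the regime of $t$ are included. Summing over $s$ by Parseval's identity, and then over $t$, yields $\sum_{t,s}|E_{ts}|^2\le CK^2/T$. The limit superior is at most $C\eta^2$, with $C$ independent of $\eta$. Letting $\eta\downarrow0$ proves (ii).

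(iii) By (2.1), $\|\mathsf M(A^0)-\mathsf M(A)\|_2\le CT^{-1/2}$. Hence $\Sigma_T=\mathsf M(A)\mathsf M(A)'+o_2(1)$, and the first two claims follow.

For the last claim, replace $A$ by $A^K$ with $\eta=1$. For large $T$, the only remaining cross-regime blocks are those with $T_j-2K<t\le T_j<s\le T_j+2K$, and their transposes. In these rows of $\mathsf M(A^K)$, replace the symbol by $(A_j^-)^K$ before the break and by $(A_j^+)^K$ after it. The squared Hilbert–Schmidt norm of the change is at most $CK^3/T^2\to0$.

The resulting Hankel matrix has symbol $(A_j^-)^K(A_j^+)^{K*}$. Let $S$ be the difference between this symbol and $A_j^-A_j^{+*}$. The squared Hilbert–Schmidt distance from $\Gamma_j$ is

$$
2\sum_{k\ge1}k|\widehat S(-k)|^2\le2\|S\|_{L^2}\|\partial_\omega S\|_{L^2}\to0,
$$

because the first norm tends to zero and the second is bounded. $\square$

**Lemma A.2.** *Under Assumption 2.1, $cI\le\Sigma_T^\circ\le CI$ for large $T$. The eigenvalues of*

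$$
W_T=(\Sigma_T^\circ)^{-1/2}(\Sigma_T-\Sigma_T^\circ)(\Sigma_T^\circ)^{-1/2},
$$

*suitably ordered and padded with zeros, converge in $\ell^2$ to the family $\{\pm\rho_{j,i}\}$, also padded with zeros.*

*Proof.* The upper bound follows from Lemma A.1(iii). The function $H=(A^*)^{-1}$ is regular and $HA^*=I$. For $x$ supported on one regime, Lemma A.1(i)–(ii) gives

$$
(1-o(1))\|x\|^2\le x'\mathsf M(H)\mathsf M(A)'x\le C\|x\|\,\|\mathsf M(A)'x\|.
$$

This proves the lower bound.

Extend $\Sigma_T^\circ$ by the identity outside the sample, and call the result $\bar\Sigma_T$. By Lemma A.1(iii) and the one-sided continuity of $f$, each fixed row of $U_j'\bar\Sigma_TU_j$ converges in $\ell^2$ to the corresponding row of $D_j$. These operators are symmetric and uniformly bounded, so they converge strongly. Their inverse square roots also converge strongly, by polynomial approximation on $[c,C]$.

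Multiplying a fixed Hilbert–Schmidt operator on either side by strongly convergent symmetric operators gives convergence in Hilbert–Schmidt norm. Therefore

$$
W_T=\sum_jU_jR_jU_j'+o_2(1).
$$

Approximate each $R_j$ by its restriction to indices $|t|,|s|\le n$. For fixed $n$ and large $T$, the shifted restrictions have disjoint supports, so their sum is a direct sum. By the Hoffman–Wielandt inequality, the ordered positive and negative eigenvalues of a symmetric operator are 1-Lipschitz from the Hilbert–Schmidt norm to $\ell^2$. Let $T\to\infty$ and then $n\to\infty$. $\square$

**Lemma A.3.** *Consider two sequences of Gaussian laws whose covariance matrices are bounded above by $CI$. Let $\Delta_T$ be the difference of the covariance matrices.*

*(i) If the means are zero and $\|\Delta_T\|_2\to\infty$, the laws are asymptotically singular.*

*(ii) Suppose the covariance matrices are also bounded below by $cI$. If $\|\Delta_T\|_2$ and the distance between the means are bounded, the laws are mutually contiguous. For equal means, $\mathrm{TV}\to0$ if and only if $\|\Delta_T\|_2\to0$.*

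*Proof.* (i) The expectations of $X'\Delta_TX$ under the two laws differ by $\|\Delta_T\|_2^2$. Both variances are at most $C\|\Delta_T\|_2^2$. Apply Chebyshev's inequality.

(ii) The eigenvalues $\nu_i$ of one covariance matrix relative to the other lie in a fixed compact subset of $(0,\infty)$, and $\sum_i(\nu_i-1)^2\asymp\|\Delta_T\|_2^2$. Both Kullback–Leibler divergences are thus at most a constant times the sum of $\|\Delta_T\|_2^2$ and the squared distance between the means. Contiguity follows from $P(B)\log\{1/Q(B)\}\le\mathrm{KL}(P,Q)+\log2$. Pinsker's inequality gives one direction of the last claim. The other follows because the Hellinger affinity is

$$
\prod_i\{2\sqrt{\nu_i}/(1+\nu_i)\}^{1/2}\le\exp(-c\|\Delta_T\|_2^2).\qquad\square
$$

### A.2 Proofs of the Results of Sections 2 and 3

#### Proof of Proposition 2.1

We drop the index $j$. For $v\in\ell^2$, define the row vectors

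$$
v^-=\sum_{t\le0}v_t'z^{-t},\qquad v^+=\sum_{t\ge1}v_t'z^{-t}.
$$

Then $\mathrm{Var}(\sum_tv_t'Z_t)=\|v^-A^-+v^+A^+\|_{L^2}^2$.

(i) By (2.3), this variance vanishes if and only if

$$
-v^-\Psi_{\rm in}^{-1}=v^+\Psi_{\rm out}\,\mathrm{diag}(z^{\kappa_1},\dots,z^{\kappa_p}).
\tag{A.1}
$$

Component $i$ contains only nonnegative powers on the left, and only powers at most $\kappa_i-1$ on the right. It is therefore a polynomial of degree less than $\kappa_i$, and is zero if $\kappa_i\le0$. Conversely, each such vector of polynomials gives exactly one solution. The complex solution space is closed under conjugation of the coefficients $v_t$, so the real solution space has the same dimension, $\sum_i\max(\kappa_i,0)$.

For $p=1$, the first $N_j$ coefficients of $v^-$ determine the polynomial. This justifies the choice of $r$ in Section 4.2.

(ii) Let $\mathcal H$ be the closed span of the nonnegative powers of $z$, and let $\Pi$ be the projection onto it. The two halves of $Z$ span spaces isometric to $A^-\mathcal H$ and $A^+\mathcal H^\perp$.

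Multiplication by the exponential of an absolutely convergent series in nonnegative powers maps $\mathcal H$ onto itself. The same holds for nonpositive powers and $\mathcal H^\perp$. Hence the two spaces are

$$
z^w\exp\Big\{\sum_{k\ge1}c_{-k}^-(z^{-k}-z^k)\Big\}\mathcal H,\qquad z^w\exp\Big\{\sum_{k\ge1}c_k^+(z^k-z^{-k})\Big\}\mathcal H^\perp.
$$

Both multipliers have modulus one. The canonical correlations are therefore the singular values of $\Pi e^g(I-\Pi)$, where $g=\sum_{k\ge1}(c_k^++c_{-k}^-)(z^k-z^{-k})$. It follows that

$$
\prod_i(1-\rho_i^2)=\det\big(\Pi e^g\Pi e^{-g}\Pi\big|_{\mathcal H}\big).
$$

Widom's (1976) identity states that this determinant equals $\exp\{\sum_{k\ge1}k\widehat g(k)\widehat g(-k)\}$ whenever $\sum_k(|\widehat g(k)|+|k||\widehat g(k)|^2)<\infty$. The condition holds because the logarithms defining $c_k^\pm$ are Lipschitz. $\square$

#### Proof of Theorem 3.1

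Let $\mu_{i,T}$ be the eigenvalues of $W_T$. By Lemma A.2, exactly $N$ of the numbers $1+\mu_{i,T}$ tend to zero. The others stay bounded away from zero, since the $\rho_{j,i}$ can accumulate only at zero. By the min–max principle, each ordered eigenvalue of $\Sigma_T$ lies between $c$ and $C$ times the corresponding eigenvalue of $I+W_T$. This proves (i).

The matrix $W_T$ has zero within-regime blocks, so its trace is zero. Consequently

$$
\det\Sigma_T/\det\Sigma_T^\circ=\prod_i(1+\mu_{i,T})e^{-\mu_{i,T}}.
\tag{A.2}
$$

This product is continuous on $\ell^2$, and (ii) follows from Lemma A.2. $\square$

#### Proof of Theorem 3.2

For $v\in\ell^2$, let $L_T(v)=\sum_{t=1}^Tv_{t-T_j}'V_{t,T}$. The operators $U_j'\Sigma_TU_j$ are uniformly bounded and converge entrywise to $D_j+\Gamma_j$. Thus the variance of $L_T(v)$ tends to $v'(D_j+\Gamma_j)v$ under $P_T$. Under $P_T^\circ$ it tends to $v'D_jv$.

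(i) If $N=0$, apply Lemma A.3(ii), using Theorem 3.1 and Lemmas A.1–A.2. If $0\ne v\in\mathcal R_j$, then $L_T(v)\to0$ in probability under $P_T$, whereas it has a nondegenerate normal limit under $P_T^\circ$. The laws are therefore asymptotically singular.

(ii) If the spaces of relations differ, apply the same argument to a vector belonging to one but not the other. If $f\ne\widetilde f$, some Fourier coefficient of $f-\widetilde f$ is bounded away from zero on an interval of values of $u$. Then $\|\Sigma_T-\widetilde\Sigma_T\|_2\ge c\sqrt T$ for large $T$ by Lemma A.1(iii), and Lemma A.3(i) applies.

(iii) By Lemma A.1(iii) and the separation of the break dates,

$$
\|\Sigma_T-\widetilde\Sigma_T\|_2^2\to\sum_j\|\Gamma_j-\widetilde\Gamma_j\|_2^2<\infty.
$$

Apply Theorem 3.1 and Lemma A.3(ii). $\square$

#### Proof of Proposition 3.1

For $l\ge1$, let $E_l=[1/(l+1),1/l]$, with length $e_l=1/\{l(l+1)\}$. Put $n_l=2^l$ and $h_l=e_l/n_l$. For $u\in E_l$, define

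$$
b(u)=h_l^{\vartheta-1}\operatorname{dist}\big(u,(l+1)^{-1}+h_l\mathbb Z\big),\qquad A(u,\omega)=\exp\{ib(u)\sin(n_l\omega)\}.
$$

Set $A(0,\omega)=1$ and $A^0_{t,T}=A(t/T,\cdot)$. Then $|A|=1$, and the Fourier coefficients are real.

Since $b\le h_l^\vartheta\le n_l^{-\vartheta}$ on $E_l$, the function $A$ is uniformly $\vartheta$-Hölder in $\omega$. On each $E_l$, the function $b$ is $\vartheta$-Hölder with constant one and vanishes at the endpoints. Hence $A$ is also uniformly $\vartheta$-Hölder in $u$.

For large $T$, take the largest $l$ with $8n_l\le Th_l$, and drop the subscript. Then

$$
h/96\le n/T\le h/8,\qquad h^2\ge8e_l/T,\qquad e_l\ge c(\log T)^{-2}.
$$

Retain the observations with $t/T\in E_l$, and let $S_T$ be their covariance matrix. Expanding the exponential defining $A$ in a power series shows that $\|S_T\|\le\exp(2)$.

At least $Te_l/2$ dates $t$ have $t/T$ and $(t+n)/T$ on the same linear piece of $b$. For each of them, $x=b(t/T)-b((t+n)/T)$ satisfies $h^\vartheta/96\le|x|\le h^\vartheta$, and

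$$
\mathrm{Cov}(V_{t,T},V_{t+n,T})=\frac1{2\pi}\int_{-\pi}^\pi e^{-i\omega}e^{ix\sin\omega}d\omega=\frac x2+O(x^3).
$$

Thus $\|S_T-I\|_2^2\ge cTe_lh^{2\vartheta}\ge cT^{1-\vartheta}e_l^{1+\vartheta}\to\infty$. Lemma A.3(i) completes the proof. $\square$

### A.3 Proofs of the Results of Section 4

#### Proof of Theorem 4.1

(i) Let $x_t=1/\{2\pi f(t/T,0)\}$, and let $\mathbf 1$ be the vector of ones. Uniformly in $t$, we have $\sum_{|k|>K}|\widehat f_t(k)|\le CK^{-1/2}$. The entries of $\mathsf D(2\pi f)x$ are therefore bounded. At distance more than $K$ from the ends of a regime they equal $1+O(K^{-1/2}+K/T)$. Take $K=\lceil\sqrt T\rceil$.

Also $\|\Gamma_jU_j'x\|=o(\sqrt T)$, as follows by approximating $\Gamma_j$ with a matrix having finitely many nonzero entries. Lemma A.1(iii) now gives $\|\Sigma_Tx-\mathbf 1\|=o(\sqrt T)$. Since $\|\Sigma_T^{-1}\|\le C$ by Theorem 3.1,

$$
\mathcal V_T^{-1}=\mathbf 1'\Sigma_T^{-1}\mathbf 1=\mathbf 1'x+o(T).
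$$

Convergence of Riemann sums proves (i).

(ii) For $p=1$, the factors in (2.3) are obtained by splitting the Fourier series of a Lipschitz logarithm of $\pm z^{-N_j}\Psi_j$ and exponentiating. They and their inverses have real coefficients and square-integrable derivatives. By (A.1),

$$
v^-=-\Psi_{\rm in},\qquad v^+=z^{-N_j}/\Psi_{\rm out}
$$

defines a relation with $\sum_tt^2v_t^2<\infty$. In particular $v\in\ell^1$. Its sum $\sum_tv_t$ is the value of $(1-\Psi_j)/\Psi_{\rm out}$ at $\omega=0$, which is nonzero by hypothesis.

Restrict $v$ to the two regimes adjacent to $T_j$, and compare $\sum_tv_tV_{T_j+t,T}$ with $\sum_tv_tZ_t=0$, where $Z$ is built from the shifted shocks. Truncation contributes a standard deviation of $O(1/T)$. So does the replacement of $A^0$ by $A$, because $v\in\ell^1$.

For the replacement of $A((T_j+t)/T,\cdot)$ by $A_j^\pm$, telescope outwards from the break. Each increment has supremum at most $C/T$, so the standard deviation of the error is at most

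$$
\frac CT\sum_{n=0}^T\Big(\sum_{|t|\ge n}v_t^2\Big)^{1/2}\le\frac CT\Big\{\|v\|+\Big(\sum_tt^2v_t^2\Big)^{1/2}\Big(\sum_{n=1}^T\frac1n\Big)^{1/2}\Big\}.
$$

This is $O(T^{-1}\sqrt{\log T})$. Dividing the truncated weights by their sum gives the required unbiased estimator. $\square$

#### Proof of Theorem 4.2

*Step 1: the relations as a regression.* Let $x_\infty$ consist of all coordinates of the two-sided sequence except $r$. At $\theta_0$, its covariance operator is a compression of $D_1+\Gamma_1$. It is thus the sum of a positive invertible operator and a compact operator. By the choice of $r$ it is injective, so it is bounded below by $cI$.

By continuity, the same holds on a ball around $\theta_0$. It also holds for each principal submatrix $C_T(\theta)=\mathrm{Var}_\theta(x_T)$. For all large $T\le\infty$, write

$$
F_T(\theta)=r-\mathbb E_\theta r-\Lambda_T(\theta)(x_T-\mathbb E_\theta x_T),\qquad\Lambda_T(\theta)=\mathrm{Cov}_\theta(r,x_T)C_T(\theta)^{-1}.
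$$

Throughout the ball, restriction to the coordinates $r$ is injective on the space of relations. By Assumption 4.1(iii) it is bijective. Hence $F_\infty(\theta)=0$ under $\mathbb P_\theta$, and the rows of $(I,-\Lambda_\infty(\theta))$ form a basis of the relations.

*Step 2: decay and convergence.* We use the weighting argument of Combes and Thomas (1973). The matrix $C_T(\theta)$ is banded. Conjugating it by $\mathrm{diag}(e^{\gamma|t|})$ changes it by $O(\gamma)$ in operator norm. For small $\gamma>0$, it is therefore invertible on the corresponding weighted $\ell^2$ space, uniformly in $T$ and $\theta$, and it is smooth in $\theta$ there.

The matrix $\mathrm{Cov}_\theta(r,x_T)$ is supported on a fixed finite set. Consequently the date-$t$ entries of $\Lambda_T(\theta)$ and of its first two derivatives are bounded by $Ce^{-\gamma|t|}$. The basis in Step 1 is smooth in $\ell^1$, and we use it to define $G$. We also obtain

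$$
\sup_\theta|\partial^2F_T(\theta)|\le C\sum_te^{-\gamma|t|}(1+|y_t|).
\tag{A.3}
$$

Truncating $\Lambda_\infty(\theta)$ to the sample gives a predictor of $r$ with exponentially small error. The conditional expectation does at least as well, so

$$
\mathbb E_\theta|F_T(\theta)|^2\le Ce^{-2cT}
\tag{A.4}
$$

uniformly on the ball. Together with $C_\infty(\theta)\ge cI$, this gives $\Lambda_T(\theta)\to\Lambda_\infty(\theta)$ in $\ell^2$. The exponential bound strengthens this to convergence in $\ell^1$.

Thus, under $\theta_0$, $F_T(\theta)\to F_\infty(\theta)$ in mean square for every $\theta$ in the ball. Difference quotients and (A.3) then give

$$
\partial F_T(\theta_0)\to G\quad\text{in mean square}.
\tag{A.5}
$$

*Step 3: proof of (i).* Generate the samples for all parameter values from the same shocks. By (A.3), (A.5) and the exponential bounds, under $\theta_T$ we have

$$
\sup_{|\theta-\theta_T|\le2\delta_T}|\partial F_T(\theta)-G|=o_{\mathbb P}(1).
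$$

With probability tending to one, $\theta_T$ lies in the ball over which $|F_T|$ is minimized. On that event,

$$
\{s_{\min}(G)-o_{\mathbb P}(1)\}\,|\widehat\theta-\theta_T|\le|F_T(\widehat\theta)-F_T(\theta_T)|\le2|F_T(\theta_T)|.
$$

The smallest singular value $s_{\min}(G)$ is almost surely positive, so (A.4) proves (i).

*Step 4: proof of (ii).* Under $\mathbb P_\theta$, the residual $F_T(\theta)$ is independent of $x_T$. It equals $B_T(\theta)\epsilon$ for a deterministic array $B_T(\theta)$. This array and its first two derivatives satisfy the exponential bounds of Step 2, and $\|B_T(\theta)\|_2\to0$ by (A.4).

Let $\zeta$ be an independent copy of $\epsilon$, and define

$$
g_T(\theta)=\mathbb E_\theta(r\mid x_T)+B_T(\theta)\zeta.
$$

Let $Q_\theta$ be the law of $(x_T,\zeta)$ under $\theta$. Under $Q_\theta$, the pair $(x_T,g_T(\theta))$ has the law of the sample.

Under $Q_{\theta_0}$, the second derivatives of $g_T$ are $O_{\mathbb P}(1)$ uniformly on the ball. The difference-quotient argument gives $\|\partial B_T(\theta_0)\|_2\to0$. Hence, by (A.5), $L_T=\partial g_T(\theta_0)\to-G$ in probability.

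The laws $Q_{\theta_0+h/\sqrt T}$ and $Q_{\theta_0}$ are mutually contiguous by Lemma A.3(ii). Indeed, the matrices $C_T(\theta)$ are bounded above and below, and the means and covariances of $x_T$ differ in $O(T)$ entries, each by $O(T^{-1/2})$.

Suppose that an estimator $\bar\theta$ with the stated property exists. Put

$$
\bar h_T(h)=\sqrt T\big\{\bar\theta\big(x_T,g_T(\theta_0+h/\sqrt T)\big)-\theta_0\big\}.
$$

For each $h$ in the unit ball, $\bar h_T(h)\to h$ in probability under $Q_{\theta_0+h/\sqrt T}$, and hence under $Q_{\theta_0}$. From now on we work under $Q_{\theta_0}$. By Fubini's theorem, for each $\varepsilon>0$ the volume of

$$
S_T=\{|h|\le1:\ |\bar h_T(h)-h|\le\varepsilon\}
$$

converges in probability to the volume of the unit ball.

With probability tending to one, $L_T$ has rank $N$, and its right inverse $L_T^+=L_T'(L_TL_T')^{-1}$ is $O_{\mathbb P}(1)$. Define

$$
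\phi_T(h)=\sqrt T\{g_T(\theta_0+h/\sqrt T)-g_T(\theta_0)\},\qquad\Phi_T(h)=L_T^+\phi_T(h)+(I-L_T^+L_T)h.
$$

If $N=0$, read $\Phi_T$ as the identity. We have $\sup_{|h|\le1}\|\partial\Phi_T(h)-I\|=O_{\mathbb P}(T^{-1/2})$. With probability tending to one, therefore, $\Phi_T$ is injective and $3/2$-Lipschitz, fixes the origin, and has Jacobian determinant at least $2^{-d}$.

Note that $L_T\Phi_T=\phi_T$. Suppose $h,h'\in S_T$ and $\Phi_T(h)-\Phi_T(h')\in\ker L_T$. Then $h$ and $h'$ produce the same sample, so $\bar h_T(h)=\bar h_T(h')$ and $|h-h'|\le2\varepsilon$. Every section of $\Phi_T(S_T)$ parallel to the $(d-N)$-dimensional space $\ker L_T$ thus has diameter at most $3\varepsilon$. Since $\Phi_T(S_T)$ lies in the ball of radius $3/2$,

$$
\operatorname{vol}(S_T)\le2^d\operatorname{vol}(\Phi_T(S_T))\le C\varepsilon^{d-N},
$$

where $C$ depends only on $d$. For small $\varepsilon$ this is a contradiction.

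*Step 5: proof of (iii).* Each component of $F_T(\theta_0)$ has a coefficient vector of norm at least one. By (A.4), $\sigma_{1,T}\le Ce^{-2cT}$, and the same bound holds for the smallest eigenvalue of $I+W_T$. Every factor in (A.2) lies in $[0,1]$. Hence $\det\Sigma_T\le Ce^{-2cT}\det\Sigma_T^\circ$.

By Szegő's first limit theorem, $n^{-1}$ times the log determinant of the covariance matrix of $n$ consecutive observations of a stationary series with continuous positive definite spectrum $f$ tends to $(2\pi)^{-1}\int\log\det(2\pi f)\,d\omega$. Applying this to each of the two regimes completes the proof. $\square$
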